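# The Hereditary Asymmetry of a Convex Set and the Complexity of Second-Order Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of $g+h$, where $h$ is a known convex function with compact domain and $g$ is given by a second-order oracle and is convex on a known convex set $\Omega\supseteq\operatorname{dom}h$. A quadratic $g$ costs one oracle call. We ask for which sets $\Omega$ a cubic is almost as cheap. For deterministic methods, counting only oracle calls, the answer is given by an affine invariant $\alpha=\alpha(\Omega)$, a hereditary form of Minkowski's measure of asymmetry. A cubic can be minimized to relative accuracy $\varepsilon$ with $\mathcal O(\alpha^{1/3}\log(2\alpha/\varepsilon))$ calls, and no smaller exponent is valid for all sets. Conversely, every $\Omega$ with large $\alpha$ contains a polytope over which accuracy $1/\alpha$ requires at least of order $\alpha^{1/7}/\log\alpha$ calls. For $\ell_p$ and Schatten balls with $1<p<\infty$, the invariant is bounded independently of the dimension. We also show that the $\mathcal O(1/k^5)$ rate for objectives with Lipschitz third derivative holds uniformly over a family of sets, up to a logarithm, if and only if $\alpha$ is bounded on that family.

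**Key words:** complexity, second-order method, cubic polynomial, Minkowski asymmetry, acceleration, lower bound

## 1 Introduction

Second-order methods for structured convex optimization minimize $f=g+h$ by solving auxiliary problems in which $g$ is replaced by a quadratic model. The accelerated Newton proximal extragradient (A-NPE) method of Monteiro and Svaiter [12] converges at the rate $\mathcal O(1/k^{7/2})$ when $g$ has Lipschitz Hessian. This rate is optimal [2], and the logarithmic cost of the line search was removed in [5, 11]. A distinctive feature of [12] is that $g$ is used only on a closed convex set $\Omega$ containing the domain of $h$.

More is possible when $g$ is convex with Lipschitz third derivative on the whole space. Nesterov [15] observed that convexity then allows the Hessian to control the third derivative, so that second-order methods can imitate third-order ones. They reach the rate $\mathcal O(1/k^5)$, up to logarithms in [10] and without them in the recent work of Dorn [8].

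This argument does not apply on a general $\Omega$, and the simplest obstruction is a cubic polynomial. A genuine cubic is never convex on the whole space, but it can be convex on $\Omega$. The best bound we know for cubics comes from interior-point theory [16]; see Zhang [18] for a recent treatment. It is $\mathcal O(\sqrt\nu\log(\nu/\varepsilon))$ Newton steps, where $\nu$ is the parameter of a self-concordant barrier. For an $\ell_p$ ball with $p\ne2$, this bound grows polynomially with the dimension.

Our aim is to identify the property of $\Omega$ that governs this difficulty. Let $\alpha=\alpha(\Omega)$ be the least number such that every compact convex $X\subseteq\Omega$ stays in $\Omega$ after being reflected through a suitable point of $X$ and scaled by $1/(\alpha-1)$. We prove the following.

- A cubic convex on $\Omega$ can be minimized to relative accuracy $\varepsilon$ with $\mathcal O(\alpha^{1/3}\log(2\alpha/\varepsilon))$ oracle calls. One always has $\alpha=\mathcal O(\nu)$. For $\ell_p$ and Schatten balls with $1<p<\infty$, $\alpha$ is bounded in terms of $p$ alone.
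- The exponent $1/3$ cannot be lowered. Moreover, *every* set with large $\alpha$ is hard: it requires at least of order $\alpha^{1/7}/\log\alpha$ calls for accuracy $1/\alpha$.
- Up to a logarithm, the rate $\mathcal O(1/k^5)$ holds uniformly over a family of sets exactly when $\alpha$ is bounded on it.

These results concern deterministic methods and count only calls to the oracle for $g$. The interior-point bound, in contrast, also counts linear systems. In the lower bounds, $h$ is the indicator function of a polytope in $\Omega$, which is fixed in advance and known to the method.

Section 2 defines the invariant, and Section 3 develops an accelerated method based on it. Section 4 proves the lower bounds. Section 5 treats norm balls. Section 6 combines our method with the A-HPE framework of [12] to handle objectives with Lipschitz third derivative.

## 2 Basic definitions and notation

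Let $\mathbb E$ be a Euclidean space of dimension $n$, and let $\Omega\subseteq\mathbb E$ be closed and convex with nonempty interior. We write $H[v]=\langle Hv,v\rangle$ for a self-adjoint operator $H$, and
$$D_g(z,x)=g(z)-g(x)-\langle\nabla g(x),z-x\rangle .$$
We study the problem
$$f_*=\min\{f(x):=g(x)+h(x)\}.\tag{1}$$
Here $h$ is a proper closed convex function with compact domain $C\subseteq\Omega$. The function $g$ is twice continuously differentiable near $\Omega$ and convex on $\Omega$.

A *method* is deterministic and knows $\Omega$ and $h$. It learns about $g$ through *calls*, each of which returns $(g(x),\nabla g(x),g''(x))$ at a chosen point $x$. A *cubic* is a polynomial of degree at most three.

Let $\mathcal N(\Omega,\varepsilon)$ be the least $k$ with the following property. For each compact convex $C\subseteq\Omega$, some method using at most $k$ calls finds, for every cubic $g$ convex on $\Omega$, a point $y\in C$ with
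$$g(y)-\min_Cg\le\varepsilon\,(\max_Cg-\min_Cg).$$

For $z,w\in\Omega$, define
$$r(z,w)=\inf\{r>1:\ w+(w-z)/(r-1)\in\Omega\}\in[1,\infty].$$
Let $\mathcal P$ be the set of affine functions that are nonnegative on $\Omega$. A point lies in $\Omega$ exactly when every member of $\mathcal P$ is nonnegative there. Hence, for $\rho\ge1$,
$$r(z,w)\le\rho\iff\varphi(z)\le\rho\,\varphi(w)\quad\forall\varphi\in\mathcal P.\tag{2}$$
It follows that $r$ is lower semicontinuous and that $r(\cdot,w)$ has convex sublevel sets. Also, $1/r(z,w)=\inf\{\varphi(w):\varphi\in\mathcal P,\ \varphi(z)=1\}$ is concave in $w$.

**Definition 2.1.** *For a closed convex set $C\subseteq\Omega$, let*
$$\alpha(C,\Omega)=\sup_X\ \min_{w\in X}\ \sup_{z\in X}\ r(z,w),$$
*where $X$ ranges over the nonempty compact convex subsets of $C$. A minimizing $w$ is a center of $X$. The hereditary asymmetry of $\Omega$ is $\alpha(\Omega)=\alpha(\Omega,\Omega)$.*

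When $\Omega$ is compact, the choice $X=\Omega$ gives one plus Minkowski's measure of asymmetry, for which see [3]. The supremum over subsets also detects corners of centrally symmetric sets.

**Proposition 2.2.** *The invariant has the following properties:*

*a) $\alpha(\Omega)\le n+1$;*

*b) if $\Omega$ has a $\nu$-self-concordant barrier, then $\alpha(\Omega)\le(1+\sqrt\nu)^2$;*

*c) $\alpha(\Omega)\le K+1$ if $\Omega=\{\Psi\le1\}$, where $\Psi$ is convex and differentiable, $K\ge1$, and*
$$D_\Psi(x-u/K,x)\le D_\Psi(x+u,x)\qquad\forall x,u\in\mathbb E;\tag{3}$$

*d) $\alpha(\Omega)\ge m$ if there are $x_1,\dots,x_m\in\Omega$ and $\varphi_1,\dots,\varphi_m\in\mathcal P$ with $\varphi_i(x_i)=1$ and $\varphi_i(x_l)=0$ for $i\ne l$.*

*Proof.* Let $X\subseteq\Omega$ be compact and convex, and let $z\in X$.

a) By the Minkowski–Radon inequality, the centroid $w$ of $X$ satisfies $w+(w-z)/n\in X$.

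b) Suppose that $X$ meets the interior of $\Omega$, and let $w$ minimize the barrier $F$ on $X$. Then $\langle\nabla F(w),z-w\rangle\ge0$. By [14, Chapter 5], this implies $F''(w)[z-w]\le(\nu+2\sqrt\nu)^2$, and $w+v\in\Omega$ whenever $F''(w)[v]\le1$. Hence $r(z,w)\le1+\nu+2\sqrt\nu$. For general $X$, apply this to $(1-t)X+te$ with $e$ interior, let $t\downarrow0$, and use lower semicontinuity.

c) Let $w$ minimize $\Psi$ on $X$, and put $u=z-w$. Since $\langle\nabla\Psi(w),u\rangle\ge0$, inequality (3) gives
$$\Psi(w-u/K)\le\Psi(w)+D_\Psi(z,w)\le\Psi(z)\le1.$$

d) At each point $w$ of the convex hull of the $x_i$, some $\varphi_i(w)$ is at most $1/m$. Now use (2). □

Part d) applies with $m=n$ to the orthant, the simplex and the cube $[0,1]^n$, using coordinate functions and unit vectors. For the $\ell_1$ ball, take the unit vectors and $\varphi_i(x)=1-\sum_{l\ne i}x_l$. For the semidefinite cone of order $m$, use the diagonal entries.

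## 3 An accelerated center method

In this section we solve (1) under two assumptions:

**A.1)** a number $\alpha\ge\alpha(C,\Omega)$ is given;

**A.2)** there is an affine map $P$, with self-adjoint values, such that $0\preceq P(x)\preceq g''(x)\preceq2P(x)$ on $\Omega$.

The method does not know $P$. A convex cubic satisfies A.2 with $P=g''$, and the factor $2$ is needed only in Section 6.

For $x,z\in\Omega$, Taylor's formula with integral remainder gives
$$D_g(z,x)\ge\tfrac13P(x)[z-x]+\tfrac16P(z)[z-x].\tag{4}$$
Each call therefore provides a quadratic minorant:
$$q_x(z):=g(x)+\langle\nabla g(x),z-x\rangle+\tfrac16g''(x)[z-x]\le g(z)\qquad\forall z\in\Omega.\tag{5}$$

We need points that act both as proximal steps and as centers. They exist because every barycenter is a center on average.

**Lemma 3.1.** *If $\bar z=\sum_ip_iz_i$ is a convex combination of points of $C$ with positive weights, then $\sum_ip_i\,r(z_i,\bar z)\le8\alpha$.*

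*Proof.* By (2), $r(z_i,\bar z)\le1/p_i$. We can choose $\varphi_i\in\mathcal P$ with $\varphi_i(\bar z)=1$ and with $t_i:=\varphi_i(z_i)\ge1$ arbitrarily close to $r(z_i,\bar z)$. It suffices to show that $\gamma:=\sum_ip_it_i\le8\alpha$.

Put $\pi_i=p_it_i/\gamma$ and $\varphi=\sum_i\pi_i\varphi_i$. Then
$$\sum_l\pi_l\,\varphi(z_l)/t_l=\varphi(\bar z)/\gamma=1/\gamma.$$
By Markov's inequality, $G=\{l:\varphi(z_l)\le2t_l/\gamma\}$ has $\pi$-measure at least $1/2$. Let $o\in G$ minimize $t_l$ over $G$, and define
$$x_l=\frac{t_o}{t_l}z_l+\Big(1-\frac{t_o}{t_l}\Big)z_o,\qquad l\in G.$$
Then $\varphi_l(x_l)\ge t_o$ and $\varphi(x_l)\le4t_o/\gamma$. A center $w$ of the convex hull of these points satisfies $\varphi_l(w)\ge t_o/\alpha$ for all $l\in G$. Therefore
$$t_o/(2\alpha)\le\varphi(w)\le4t_o/\gamma.\qquad\square$$

**Proposition 3.2.** *Let $X\subseteq C$ be nonempty, compact and convex, and let $\kappa>0$ and $Q\succeq0$. Suppose that $\Theta:X\to\mathbb R$ is lower semicontinuous and that $\Theta-\frac12Q[\cdot]$ is convex. Then there exists $x\in X$ such that*
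$$\Theta(x)+\tfrac12Q[z-x]+\kappa\big(r(z,x)-8\alpha\big)\le\Theta(z)\qquad\forall z\in X.\tag{6}$$

*Proof.* For $z\in X$, let $F(z)$ be the compact set of those $x\in X$ that satisfy the inequality for this $z$. If $\bar z=\sum_ip_iz_i$ is a convex combination in $X$ with positive weights, then
$$\Theta(\bar z)+\tfrac12\sum_ip_iQ[z_i-\bar z]\le\sum_ip_i\Theta(z_i).$$
Together with Lemma 3.1, this shows that $\bar z\in F(z_i)$ for some $i$.

Fan's form of the Knaster–Kuratowski–Mazurkiewicz lemma [9] states that compact sets $F(z)$ have a common point if $\operatorname{conv}\{z_i\}\subseteq\bigcup_iF(z_i)$ for every finite family $\{z_i\}$. Such a common point satisfies (6). □

The method consists of repetitions of the following phase.

**Accelerated center (AC) phase**

0) Given $x_0\in C$ and $\Delta>0$, put
$$\rho=512\alpha,\qquad\tau=\frac1{42\alpha^{1/3}},\qquad A_j=(1-\tau)^{-j},\qquad X=\{z\in C:r(z,x_0)\le\rho\}.$$
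Let $J$ be the least integer with $A_J\ge16$. Set $\kappa=\Delta/(8\alpha J)$, $y_0=x_0$, $Q_0=g''(x_0)$ and $j=0$.

1) Call the oracle at $\tilde x_j=(1-\tau)y_j+\tau x_j$. With $H_j=g''(\tilde x_j)$, define
$$\Theta_j(z)=\tau A_{j+1}(q_{\tilde x_j}+h)(z)+\tfrac12Q_j[z-x_j],\qquad Q_{j+1}=Q_j+\tfrac13\tau A_{j+1}H_j.$$

2) Choose $x_{j+1}\in X$ satisfying (6) with $\Theta=\Theta_j$ and $Q=Q_{j+1}$. Set $y_{j+1}=(1-\tau)y_j+\tau x_{j+1}$.

3) If $j+1=J$, output $y_J$. Otherwise increase $j$ by one and return to step 1.

**end**

Three comments are in order. First, the three sequences and the accumulated models follow Nesterov's estimate sequence technique [14]. Global second-order minorants were used in a different way by Doikov and Nesterov [7]. The new element is the last term on the left of (6). Second, step 2 is a convex feasibility problem that requires no call, and Section 5 gives an explicit implementation for norm balls. Third, since $\tilde x_0=x_0$, a phase makes $J$ calls. The inequalities $\tau\le-\log(1-\tau)\le\tau/(1-\tau)$ give
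$$J\le118\alpha^{1/3},\qquad A_J\le17,\qquad\tau J\ge2.7.\tag{7}$$

**Lemma 3.3.** *For $0\le j<J$,*
$$A_{j+1}f(y_{j+1})\le A_jf(y_j)+\Theta_j(x_{j+1}).$$

*Proof.* Each function $P(\cdot)[v]$ belongs to $\mathcal P$. Hence (2) gives $P(z)\preceq\rho H_0$ for $z\in X$. For $j\ge1$, it follows that
$$P(y_j)=(1-\tau)P(y_{j-1})+\tau P(x_j)\preceq P(\tilde x_{j-1})+\tau\rho H_0\preceq H_{j-1}+\tau\rho H_0.$$
The last bound also holds for $j=0$ if we put $H_{-1}=H_0$.

Every $u\in[\tilde x_j,y_{j+1}]$ has the form $(1-\tau)y_j+\tau z$ with $z\in X$. Thus $g''(u)\preceq2H_{j-1}+4\tau\rho H_0$. Since $2\tau A_{j+1}\le A_j/3$ and $4A_{j+1}\tau^3\rho\le1/2$, we obtain
$$A_{j+1}\tau^2g''(u)\preceq\tfrac13\tau A_jH_{j-1}+\tfrac12H_0\preceq Q_j.$$
As $y_{j+1}-\tilde x_j=\tau(x_{j+1}-x_j)$, this yields
$$A_{j+1}D_g(y_{j+1},\tilde x_j)\le\tfrac12Q_j[x_{j+1}-x_j].$$
Linearizing $g$ at $\tilde x_j$ and using the convexity of $g$ and $h$, we also have
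$$f(y_{j+1})\le(1-\tau)f(y_j)+\tau(q_{\tilde x_j}+h)(x_{j+1})+D_g(y_{j+1},\tilde x_j).$$
Multiply by $A_{j+1}$ and use the preceding bound. □

**Proposition 3.4.** *Let $x_*$ solve (1). If $f(x_0)-f_*\le\Delta$ and $r(x_*,x_0)\le\rho$, then*
$$f(y_J)-f_*\le\Delta/2,\qquad r(x_*,y_J)\le\rho.$$

*Proof.* Put $E_j=A_j(f(y_j)-f_*)+\frac12Q_j[x_*-x_j]$ and $r_j=r(x_*,x_j)$. Optimality of $x_*$ gives $D_g(x_0,x_*)\le\Delta$. By (4) and A.2, $H_0[x_*-x_0]\le12\Delta$, so $E_0\le7\Delta$.

Since $x_*\in X$, we may take $z=x_*$ in (6). With (5) and Lemma 3.3, this gives
$$E_{j+1}+\kappa r_{j+1}\le E_j+8\alpha\kappa.$$
Summing, we get $E_J+\kappa\sum_{j=1}^Jr_j\le8\Delta$. The first claim follows because $A_J\ge16$. We also obtain $\sum_{j=1}^Jr_j\le64\alpha J$.

The point $y_J$ is a convex combination of $x_0,\dots,x_J$ in which each $x_j$ with $j\ge1$ has weight at least $\tau/17$. Concavity of $1/r(x_*,\cdot)$, the Cauchy–Schwarz inequality and (7) give
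$$\frac1{r(x_*,y_J)}\ge\frac\tau{17}\sum_{j=1}^J\frac1{r_j}\ge\frac{\tau J}{17\cdot64\alpha}\ge\frac1\rho.\qquad\square$$

**Theorem 3.5.** *Assume A.1 and A.2, let $w$ be a center of $C$, and let $\varepsilon\in(0,1)$.*

*a) Given $\Delta>0$ with $f(w)-f_*\le\Delta$, a point with $f(y)-f_*\le\varepsilon\Delta$ can be found with at most $118\alpha^{1/3}\lceil\log_2(1/\varepsilon)\rceil$ calls, all made in $C$.*

*b) Without such a bound, a point with $f(y)-f_*\le\varepsilon(f(w)-f_*)$ can be found with at most $118\alpha^{1/3}\lceil\log_2(8\sqrt\alpha/\varepsilon)\rceil$ calls.*

*In particular, $\mathcal N(\Omega,\varepsilon)=\mathcal O\big(\alpha(\Omega)^{1/3}\log(2\alpha(\Omega)/\varepsilon)\big)$.*

*Proof.* For a), start at $w$, where $r(x_*,w)\le\alpha$. Repeat the AC phase, halving $\Delta$ each time, and apply Proposition 3.4.

For b), let $z$ minimize $q_w+h$, and put $\Delta=f(w)-(q_w+h)(z)$. By (5), $\Delta\ge f(w)-f_*$. If $\Delta=0$, output $w$. Otherwise, put $v=z-w$ and $t=1/(8\sqrt\alpha)$. On $[w,w+tv]$ we have $g''\preceq2(1+t\alpha)g''(w)$, and hence
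$$D_g(w+tv,w)\le t^2(1+t\alpha)g''(w)[v]\le\tfrac t6g''(w)[v].$$
Thus $f_*\le f(w+tv)\le f(w)-t\Delta$, that is, $\Delta\le8\sqrt\alpha\,(f(w)-f_*)$. Now apply a), whose first call is also at $w$. □

## 4 Lower complexity bounds

Call $\Omega$ *$(k,\varepsilon)$-hard* if it contains a polytope $C$ with the following property. For every method that makes at most $k$ calls, anywhere in $\mathbb E$, there is a cubic $g$ convex on $\Omega$ such that $\max_Cg-\min_Cg\le1$ and the output $y\in C$ satisfies $g(y)-\min_Cg>\varepsilon$. This implies $\mathcal N(\Omega,\varepsilon)>k$.

**Theorem 4.1.** *There is an absolute constant $c_0$ such that the following hold for all $k\ge2$, with $\varepsilon_k=1/(c_0k^3\log^3(k+1))$:*

*a) every $\Omega$ with $\alpha(\Omega)\ge c_0k^7\log^5(k+1)$ is $(k,\varepsilon_k)$-hard;*

*b) every $\Omega$ that satisfies the hypothesis of Proposition 2.2(d) with $m\ge c_0k^5\log^4(k+1)$ is $(k,\varepsilon_k)$-hard;*

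*c) some compact $\Omega$ with $\alpha(\Omega)\le c_0k^3\log^4(k+1)$ is $(k,\varepsilon_k)$-hard.*

Together with Theorem 3.5, part a) shows that every $\Omega$ with sufficiently large $\alpha=\alpha(\Omega)$ satisfies
$$\frac{c\,\alpha^{1/7}}{\log\alpha}\le\mathcal N(\Omega,1/\alpha)\le c'\alpha^{1/3}\log\alpha,\tag{8}$$
where $c,c'>0$ are absolute constants. Part c) shows that the exponent $1/3$ is the best possible in terms of $\alpha$.

The proof rests on two results. The first extracts an approximate simplex from any set of large asymmetry.

**Lemma 4.2.** *If $\zeta>0$ and $\alpha(\Omega)>4m/\zeta\ge1$, then there are $x_1,\dots,x_m\in\Omega$ and $\varphi_1,\dots,\varphi_m\in\mathcal P$ such that*
$$\varphi_l(x_l)=1,\qquad\sum_{i\ne l}\varphi_i(x_l)\le\zeta\qquad\forall l.\tag{9}$$

*Proof.* Put $\rho=4m/\zeta$. By (2), some compact convex $X\subseteq\Omega$ is covered by open sets $\{\varphi<1/\rho\}$, where each $\varphi\in\mathcal P$ equals $1$ at some point $x_\varphi\in X$. Take a finite subcover. The minimax theorem provides a probability distribution on its functions whose mean is at most $1/\rho$ throughout $X$.

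Draw $2m$ independent pairs $(\varphi_i,x_i)$ from this distribution. Each sum $\sum_{i\ne l}\varphi_i(x_l)$ has expectation at most $2m/\rho=\zeta/2$. For some outcome, the average of these sums is at most $\zeta/2$, so at least $m$ of them are at most $\zeta$. Keep $m$ such indices. □

The second result is a resisting oracle in the sense of Nemirovski and Yudin [13]. As in [2], it uses cubes that vanish to second order at all earlier queries. The cubes encode a chain of pointers, an idea familiar from communication complexity [17].

Put $N=k+1$, and let $\ell$ be a positive integer with $W:=2^\ell\ge64N^3\ell$. A *word* is an element of $\{0,1\}^\ell$. Let $I$ be the set of triples $(u,t,b)$, where $u$ is a word, $1\le t\le\ell$ and $b\in\{0,1\}$. Thus $|I|=2\ell W$. The triples with first entry $u$ form the *block* of $u$.

A *path* is a sequence $\mathbf u=(u_0,\dots,u_N)$ of distinct words with $u_0=0$. Let $\chi_{\mathbf u}\in\mathbb R^I$ be the indicator vector of the $N\ell$ triples $(u_{j-1},t,u_j(t))$, so that the block of $u_{j-1}$ spells the next word. Finally, put
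$$\theta=2N/W,\qquad\mu(s)=\ell\|s_-\|_\infty+\theta\|s\|_1,$$
where $s_-$ is the negative part of $s\in\mathbb R^I$.

**Proposition 4.3.** *Let $T:\mathbb E\to\mathbb R^I$ be affine, and let a point $z_{\mathbf u}\in\Omega$ be given for each path. Put $C=\operatorname{conv}\{z_{\mathbf u}\}$, and let $M$ be a cubic on $\mathbb R^I$. Assume that:*

*i) $Tz_{\mathbf u}\ge\chi_{\mathbf u}$ and $\|Tz_{\mathbf u}-\chi_{\mathbf u}\|_1\le1/(16N)$ for every path;*

*ii) $M''(s)[v]\ge24\ell\,\mu(s)\|v\|^2$ for all $s\in T\Omega$ and $v\in\mathbb R^I$;*

*iii) $0\le M\le1/(32N^2)$ on $TC$.*

*Then $\Omega$ is $(k,1/(40N^3\ell^3))$-hard.*

*Proof.* We may assume that the method makes exactly $k$ calls, at points $x_1,\dots,x_k$. Put $V_j=\operatorname{span}\{Tx_1,\dots,Tx_j\}$ and $V_0=\{0\}$.

We construct a path $\mathbf u$ while the method runs. Let $\beta_j$ be the indicator vector of the $\ell$ triples $(u_{j-1},t,1-u_j(t))$. The objective will be
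$$g(x)=M(Tx)+\sum_{j=1}^N\langle\beta_j-\pi_j,Tx\rangle^3,\qquad\beta_j-\pi_j\perp V_{j-1},\quad\|\pi_j\|_\infty\le\theta.\tag{10}$$

*Construction.* Call a word *hidden at time $j$* if the numbers $\sigma_i(V_j)$ of Lemma A.1 sum to at most $\theta$ over its block. The word $u_0$ is hidden at time $0$.

When $x_j$ is received, at least $W/2$ words are unused, and $\sum_i\sigma_i(V_j)\le N$. We can therefore choose an unused word $u_j$ that is hidden at time $j$. This determines $\beta_j$, which is supported in the block of $u_{j-1}$. Since that word was hidden at time $j-1$, Lemma A.1 supplies $\pi_j$.

Answer the call using $M$ and the first $j$ cubes of (10). Every later cube vanishes at $x_j$ together with its first two derivatives, so the answer agrees with the final $g$.

After the $k$ calls, write the output $y$ as a convex combination of the points $z_{\mathbf u'}$. Choose an unused word $u_N$ so that the completed path $\mathbf u$ has weight at most $1/2$ in this combination. Obtain $\pi_N$ as before.

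*Convexity.* The vectors $\beta_j$ have disjoint supports of size $\ell$. Hence
$$\sum_j\langle\beta_j-\pi_j,v\rangle^2\le(2\ell+2N\theta^2|I|)\|v\|^2\le4\ell\|v\|^2.$$
Moreover, $\langle\beta_j-\pi_j,s\rangle\ge-\mu(s)$ for every $s$. As a function of $s$, the sum of cubes therefore has second derivative at least $-24\ell\mu(s)\|v\|^2$ in the direction $v$. By ii), $g$ is convex on $\Omega$.

*The error.* For $x\in C$, put $t_j(x)=\langle\beta_j-\pi_j,Tx\rangle$. By i), $Tx\ge0$ and $\|Tx\|_1\le2N\ell$, so $|\langle\pi_j,Tx\rangle|\le1/(16N)$. Consequently,
$$-\frac1{16N}\le t_j(x)\le\ell+\frac1{8N}.$$
Together with iii), this gives $\max_Cg-\min_Cg\le2N\ell^3$.

Since $\langle\beta_j,\chi_{\mathbf u}\rangle=0$, we have $|t_j(z_{\mathbf u})|\le1/(8N)$. Thus
$$\min_Cg\le\Big(\frac1{32}+\frac1{512}\Big)N^{-2}.$$
If a path $\mathbf u'$ first differs from $\mathbf u$ at position $j$, then $\langle\beta_j,\chi_{\mathbf u'}\rangle\ge1$. Such paths have total weight at least $1/2$ in $y$. Hence $\sum_jt_j(y)\ge7/16$.

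Apply the inequality $t^3\ge a^3+3a^2(t-a)$, valid for $t\ge-2a$, with $a=7/(16N)$. It gives $g(y)\ge(7/16)^3N^{-2}$. Therefore
$$g(y)-\min_Cg\ge\frac{207}{4096N^2}>\frac1{20N^2}.$$
Dividing the objective and all answers by the fixed number $2N\ell^3$ proves the claim. □

**Proof of Theorem 4.1.** In each case below, $\ell=\mathcal O(\log N)$. Proposition 4.3 then yields the accuracy $\varepsilon_k$, provided that $c_0$ is large enough.

*Parts a) and b).* Let $\ell$ be the least positive integer with $W=2^\ell\ge2^{13}N^5\ell^3$. Then $|I|\le2^{15}N^5\ell^4$. Put $\zeta=1/(16N^2\ell)$. A system (9) indexed by $I$ exists by Lemma 4.2 in case a), and by hypothesis in case b). Define
$$(Tx)_i=N\ell\,\varphi_i(x),\qquad z_{\mathbf u}=\frac1{N\ell}\sum_i(\chi_{\mathbf u})_i\,x_i.$$
Then i) follows from (9), and $T\Omega$ lies in the nonnegative orthant. With $S=\sum_is_i$, set
$$M(s)=24\ell\theta\big(S\|s\|^2+(S-N\ell)^2(S+2N\ell)\big).$$
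Let $s\ge0$, so that $\|s\|\le S$ and $\mu(s)=\theta S$. For a direction $v$ with $\bar v=\sum_iv_i$, the expression in parentheses has second derivative
$$2S\|v\|^2+4\bar v\langle s,v\rangle+6S\bar v^2\ge S\|v\|^2.$$
This proves ii) and shows that $M$ is convex on the orthant, where it is also nonnegative.

At $s=Tz_{\mathbf u}$, both $S$ and $\|s\|^2$ are at most $2N\ell$, and $|S-N\ell|\le1/(16N)$. Hence
$$M(s)\le120\,\theta N^2\ell^3\le1/(32N^2).$$
Convexity now gives iii).

*Part c).* Put $\Lambda=1536N^3\ell^3$, where $\ell$ is the least positive integer for which $2^\ell\ge4N^3\Lambda^2$. Let $\psi$ be the function of Lemma A.2 with $p=\log_2(2N\ell)$. In $\mathbb E=\mathbb R^I$, take
$$\Omega=\Big\{s:\ \sum_i\big(\psi(s_i)+s_i^2\big)\le2N\ell\Big\}.$$
Inequality (3) is preserved by sums, positive multiples and affine substitutions. Lemma A.2 and Proposition 2.2(c) therefore give
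$$\alpha(\Omega)\le8p\Lambda+1=\mathcal O(N^3\log^4N).$$

Let $T$ be the identity and $z_{\mathbf u}=\chi_{\mathbf u}\in\Omega$, so that i) holds. On $\Omega$ we have $\|s_-\|_\infty\le2/\Lambda$ and $\|s\|^2\le2N\ell$. Thus
$$\mu(s)\le2\ell/\Lambda+4\ell N^{3/2}/\sqrt W\le4\ell/\Lambda.$$
The function $M(s)=48\ell^2\|s\|^2/\Lambda$ then satisfies ii). It satisfies iii) because $\|s\|^2\le N\ell$ on $C$. □

## 5 Application I: Norm balls

By Theorem 4.1(b), the $\ell_1$ and $\ell_\infty$ balls in $\mathbb R^n$ require at least of order $n^{1/5}/\log n$ calls for accuracy $1/n$. The balls between them behave differently.

**Theorem 5.1.** *For each $p\in(1,\infty)$ there is a constant $K_p$ with the following property. Let $\Omega=\{x:\|\mathcal Ax\|_p\le1\}$, where $\mathcal A$ is an affine map into $\mathbb R^d$, or into the symmetric $d\times d$ matrices with the Schatten norm. Then $\Psi=\|\mathcal A\,\cdot\|_p^p$ satisfies (3) with $K=K_p$. Consequently, $\alpha(\Omega)\le K_p+1$ and $\mathcal N(\Omega,\varepsilon)=\mathcal O(\log(2/\varepsilon))$, with a constant depending only on $p$.*

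*Proof.* It suffices to prove (3) for $\Psi(Z)=\operatorname{tr}|Z|^p$, since vectors can be regarded as diagonal matrices.

Put $\psi(t)=|t|^p$ and $\phi(t)=\operatorname{sign}(t)|t|^{p/2}$. The ratio $D_\psi(s,t)/(\phi(s)-\phi(t))^2$ is homogeneous of degree zero. It extends to a positive continuous function on the unit circle, so it lies in $[1/b,b]$ for some $b=b(p)\ge1$.

Let $Z$ and $Y$ have orthonormal eigenvectors $e_i$ and $e'_j$, with eigenvalues $s_i$ and $t_j$. Then
$$D_\Psi(Z,Y)=\sum_{i,j}\langle e_i,e'_j\rangle^2D_\psi(s_i,t_j),\qquad\|\phi(Z)-\phi(Y)\|_F^2=\sum_{i,j}\langle e_i,e'_j\rangle^2(\phi(s_i)-\phi(t_j))^2.$$
The triangle inequality for the Frobenius norm therefore gives
$$D_\Psi(Z,Z')\le2b^2\big(D_\Psi(Z,Y)+D_\Psi(Z',Y)\big).$$
Now take $Z=Y+U$ and $Z'=Y-U/K$. The three-point identity gives
$$D_\Psi(Z,Z')\ge\langle\nabla\Psi(Y)-\nabla\Psi(Z'),Z-Y\rangle\ge K\,D_\Psi(Z',Y).$$
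With $K=4b^2$, the last two inequalities imply (3). □

Two-sided estimates of $D_\psi$ also underlie iterative refinement for $\ell_p$ regression [1]. Condition (3) is a relative of the quasisymmetry that Benoist [4] used to characterize hyperbolic Hilbert geometries.

No choice of barrier makes the bound $\sqrt\nu$ dimension-free on these sets. Indeed, the Dikin ellipsoid at the analytic center approximates $\Omega$ within the factor $\nu+2\sqrt\nu$. The Banach–Mazur distance from the $\ell_p$ ball to an ellipsoid is $n^{|1/2-1/p|}$, so $\nu\ge n^{|1/2-1/p|}/3$.

On these sets, step 2 of the AC phase reduces to one explicit convex program.

**Proposition 5.2.** *In the setting of Proposition 2.2(c), take $\alpha=K+1$ and $F=-\log(1-\Psi)$. Let $X,\Theta,Q,\kappa$ be as in Proposition 3.2, and suppose that $X$ meets $\{\Psi<1\}$. Then every minimizer $x$ of $\Theta+\kappa\alpha F$ over $X$ satisfies (6).*

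*Proof.* Fix $z\in X$, and put $u=z-x$, $\sigma=1-\Psi(x)$ and $\xi=\sigma-\langle\nabla\Psi(x),u\rangle$. Since $\Psi(z)\le1$, we have $\xi\ge D_\Psi(z,x)\ge0$. For $0<t\le1/K$, convexity and (3) give
$$\Psi(x-tu)\le1-\sigma+(K+1)t\xi.$$
The right-hand side is at most $1$ when $1/t=K+(K+1)\xi/\sigma$. Hence
$$r(z,x)\le\alpha(1+\xi/\sigma)=2\alpha-\alpha\langle\nabla F(x),u\rangle.$$
Optimality of $x$ gives $\Theta(x)+\frac12Q[u]-\kappa\alpha\langle\nabla F(x),u\rangle\le\Theta(z)$, and (6) follows. □

## 6 Application II: Objectives with Lipschitz third derivative

We now replace A.2 by the following assumptions:

**B.1)** $g$ is three times differentiable, and $g'''$ is $L_2$-Lipschitz on $\Omega$, with $L_2$ known;

**B.2)** positive bounds $D\ge\operatorname{diam}C$ and $V\ge\sup_Cf-f_*$ are known.

No bound on $g''$ or $g'''$ is assumed.

**Theorem 6.1.** *Assume B.1 and B.2, and let $0<\varepsilon\le V$. Put*
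$$k=\big\lceil(100\max\{1,L_2D^4/\varepsilon\})^{1/5}\big\rceil.$$
*A point with $f(y)-f_*\le\varepsilon$ can be found with $\mathcal O\big(\alpha(\Omega)^{1/3}\,k\log(kV/\varepsilon)\big)$ calls, all made in $C$.*

We use the following case of the A-HPE framework. Start with $x_0=y_0\in C$ and $A_0=0$. Given $\lambda_j>0$, define $a_j>0$, $A_j$ and $\tilde x_{j-1}$ by
$$a_j^2=\lambda_jA_j,\qquad A_j=A_{j-1}+a_j,\qquad\tilde x_{j-1}=(A_{j-1}y_{j-1}+a_jx_{j-1})/A_j.$$
Find $y_j$ and $\varepsilon_j\ge0$ such that
$$v_j:=\frac{\tilde x_{j-1}-y_j}{\lambda_j}\in\partial_{\varepsilon_j}f(y_j),\qquad2\lambda_j\varepsilon_j\le\tfrac14\|y_j-\tilde x_{j-1}\|^2,\tag{11}$$
and set $x_j=x_{j-1}-a_jv_j$. Here $\partial_\varepsilon$ denotes the $\varepsilon$-subdifferential. Let $x_*$ be the solution closest to $x_0$. By [12, Theorem 3.6 and Lemma 3.7], $\|x_j-x_*\|\le D$ and
$$f(y_j)-f_*\le\frac{D^2}{2A_j},\qquad\sum_{i\le j}\frac{A_i}{\lambda_i}\|y_i-\tilde x_{i-1}\|^2\le\frac43D^2,\qquad A_j\ge\frac14\Big(\sum_{i\le j}\sqrt{\lambda_i}\Big)^2.\tag{12}$$

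Following Kovalev and Gasnikov [11], we prescribe the stepsizes and bound the total inner cost through (12). The inner steps are minimizations over small balls, as in [6].

**Proof of Theorem 6.1.** Increasing $L_2$ if necessary, assume that $L_2D^4\ge\varepsilon$. For $j\le k$, put
$$\lambda_j=\frac{j^3}{8L_2D^2},\qquad R_j=\frac D{j^{3/2}},\qquad\xi=\frac D{64k^{10}}.$$
Then $A_j\ge j^2\lambda_j/25$. By (12), $k$ completed iterations give $f(y_k)-f_*\le\varepsilon$. Moreover, the completed iterations satisfy
$$\sum_jj^2\|y_j-\tilde x_{j-1}\|^2\le34D^2.\tag{13}$$

Fix an iteration and omit its index. Let $G=g+\|\cdot-\tilde x\|^2/(2\lambda)$ and $\Phi=G+h$, and let $\hat y$ minimize $\Phi$.

*One ball.* Let $z\in C$, and let $B(z,R)$ denote the closed ball of radius $R$ about $z$. Put $\Omega'=\Omega\cap B(z,2R)$ and $C'=C\cap B(z,R)$. On $\Omega'$, the Hessian $g''$ differs in norm from its affine approximation at $z$ by at most $2L_2R^2=1/(4\lambda)$. Let $P$ be this approximation plus $\frac3{4\lambda}I$. Then
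$$0\preceq G''-P\preceq\frac1{2\lambda}I\preceq P,$$
so $G$ satisfies A.2 on $\Omega'$.

For $w,z'\in C'$ and $r\ge3$, the point $w+(w-z')/(r-1)$ lies in $B(z,2R)$. Hence $\alpha(C',\Omega')\le\max\{\alpha(\Omega),3\}$.

Every point of $C$ is within distance $2D$ of $\tilde x$, so $\Phi$ varies by at most $V+2D^2/\lambda$ on $C$. By Theorem 3.5(a), we can minimize $\Phi$ over $C'$ to within $\xi^2/(2\lambda)$ using $\mathcal O(\alpha(\Omega)^{1/3}\log(kV/\varepsilon))$ calls. By strong convexity, the result $z^+$ is within distance $\xi$ of the exact minimizer $\hat z$ over $C'$.

*One proximal step.* Start with $z$ equal to the projection of $\tilde x$ onto $C$. Replace $z$ by $z^+$ repeatedly until $\|z^+-z\|\le R/2$, and then set $y=z^+$. At that step $\hat z$ is interior to the ball, so $\hat z=\hat y$.

At each earlier step, $\|\hat z-z\|\ge R/4$. We also have $\langle\hat z-z,\hat y-\hat z\rangle\ge0$, since otherwise a short move from $\hat z$ toward $\hat y$ would stay in the ball and decrease $\Phi$. Therefore
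$$\|z^+-\hat y\|^2\le\|z-\hat y\|^2-R^2/16+2D\xi\le\|z-\hat y\|^2-R^2/32.$$
The initial distance to $\hat y$ is at most $\|y-\tilde x\|+\xi$. The number of balls in iteration $j$ is thus at most
$$2+64j^3\|y-\tilde x\|^2/D^2.\tag{14}$$

*The error criterion.* For $x\in C$, strong convexity gives
$$\Phi(x)\ge\Phi(y)+\frac{\|x-\hat y\|^2-\xi^2}{2\lambda}\ge\Phi(y)+\frac{\|x-y\|^2-3D\xi}{2\lambda}.$$
This is the inclusion in (11) with $\varepsilon_j=3D\xi/(2\lambda)$. If $\|y-\tilde x\|^2\ge12D\xi$, the inequality in (11) also holds, and the iteration is completed. Otherwise we stop, because
$$f(y)-f_*\le D\|v_j\|+\varepsilon_j\le5D\sqrt{D\xi}/\lambda\le5L_2D^4/k^5\le\varepsilon.$$
By (14), such a final iteration uses at most $14$ balls. By (13) and (14), the completed iterations use $\mathcal O(k)$ balls in total. □

**Corollary 6.2.** *For any family $\mathcal F$ of sets $\Omega$, of arbitrary dimensions, the following are equivalent:*

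*a) $\sup_{\Omega\in\mathcal F}\alpha(\Omega)<\infty$;*

*b) $\mathcal N(\Omega,\varepsilon)=\mathcal O(\log(2/\varepsilon))$, uniformly over $\Omega\in\mathcal F$ and $\varepsilon\in(0,1)$;*

*c) the problems of Theorem 6.1 can be solved with $\mathcal O(k\log(kV/\varepsilon))$ calls, uniformly over $\Omega\in\mathcal F$.*

*Proof.* Theorems 3.5 and 6.1 show that a) implies b) and c). Suppose that a) fails. By Theorem 4.1(a), for every $j\ge2$ some member of $\mathcal F$ is $(j,\varepsilon_j)$-hard. The hard instances have $L_2=0$ and $V=1$. Either b) or c) would solve them with $\mathcal O(\log j)$ calls, which is impossible for large $j$. □

## 7 Concluding remarks

We close by comparing these results with interior-point theory and stating their limits. First, a barrier supplies both central points and ellipsoids that approximate the set. The AC method needs only the central points, and it takes its metric from the Hessians of $g$. This is why its bound can be dimension-free on sets that are far from every ellipsoid.

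Second, the characterization (8) holds up to a polynomial. The exponent $1/3$ is sharp in the worst case over sets with a given $\alpha$. We do not claim that $1/7$ is sharp, or that the resulting upper bounds in terms of $\nu$ or $n$ are optimal.

Third, our lower bounds do not cover randomized methods. Our upper bounds do not estimate the arithmetic cost of step 2, which depends on how $\Omega$ and $h$ are represented.

## A Auxiliary technical results

**Lemma A.1.** *For a subspace $V\subseteq\mathbb R^I$, let $\sigma_i(V)=\max\{|v_i|:v\in V,\ \|v\|_1\le1\}$. Then $\sum_i\sigma_i(V)\le\dim V$. Moreover, for each $\beta\in\{0,1\}^I$ there is $\pi$ with $\beta-\pi\perp V$ and $\|\pi\|_\infty\le\sum_i\beta_i\sigma_i(V)$.*

*Proof.* By Auerbach's lemma, $(V,\|\cdot\|_1)$ has a basis of unit vectors $v^1,\dots,v^d$ whose coordinate functionals have norm one. Hence $\sigma_i(V)\le\sum_t|v^t_i|$, and summing over $i$ proves the first claim.

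The functional $\langle\beta,\cdot\rangle$ has norm at most $\sum_i\beta_i\sigma_i(V)$ on this space. Take for $\pi$ a Hahn–Banach extension of it. □

**Lemma A.2.** *Let $p\ge2$ and $\Lambda\ge1$. Define $\psi(t)=t^p$ for $t\ge0$ and $\psi(t)=(\Lambda|t|)^p$ for $t<0$. Then $\psi$ satisfies (3) with $K=8p\Lambda$.*

*Proof.* Let $u\ne0$. Suppose first that $|u|/K\le|x|/p$. On the interval $|t-x|\le|x|/p$, the ratio $\psi''(t)/\psi''(x)$ lies in $[1/e,e]$. By convexity,
$$D_\psi(x+u,x)\ge K\,D_\psi(x+u/K,x)\ge Ke^{-2}D_\psi(x-u/K,x).$$
This proves (3), since $K>e^2$.

Otherwise $|x|<|u|/(8\Lambda)$, and
$$D_\psi(x-u/K,x)\le\psi(x-u/K)+|\psi'(x)u|/K\le(4^{-p}+8^{-p})|u|^p.$$
If $xu\ge0$, then $D_\psi(x+u,x)\ge|u|^p$, because $\psi''$ is nondecreasing in $|t|$ on each half-line. If $xu<0$, then
$$D_\psi(x+u,x)\ge\psi(x+u)-\psi(x)\ge(2^{-p}-8^{-p})|u|^p.$$
For $p\ge2$, both lower bounds exceed $(4^{-p}+8^{-p})|u|^p$. □
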